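# Isometric Node Representations of Sparse Random Graphs in a Single Normed Space of Square-Root Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Landmark embeddings bound shortest path distances from below by an $\ell_\infty$ distance. On sparse Erdős–Rényi graphs, Le, Ruiz and Dhara showed that dimension $n^{1-\varepsilon+o(1)}$ recovers a $1-\varepsilon$ fraction of a typical distance. We determine how much a different norm can save. Symmetric norms, including all $\ell_p$, Orlicz and top-$m$ norms, save nothing in the exponent, even when tailored to the graph. However, we construct one norm, fixed before the graph is drawn, for which dimension $n^{(1-\varepsilon)/2}\operatorname{polylog}n$ suffices for all pairs in the giant component. The embedding is local and never overestimates a distance in any graph. The case $\varepsilon=0$ is included, so a single normed space of dimension $\sqrt n\operatorname{polylog}n$ contains almost every giant component isometrically. For a fixed norm, these dimensions are optimal up to logarithmic factors.

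## 1 Introduction

### 1.1 Motivations

A landmark embedding records the distances from each node to several sets of nodes, and estimates $d(u,v)$ by the $\ell_\infty$ distance between two such vectors. It has three useful features. The vectors come from message passing, the norm is the same for all graphs, and the estimate is a valid lower bound on every input. Le, Ruiz and Dhara [2025, Theorem 4.1] analyzed it on sparse Erdős–Rényi (ER) graphs. For any $\varsigma>0$, they showed that dimension $n^{1-\varepsilon+\varsigma}$ brings the estimate to $(1-\varepsilon)d(u,v)$ for a random connected pair.

We ask how far this dimension can fall if all three features are kept. Worst-case theory suggests that changing the norm will not help. Every $n$-point metric embeds isometrically in $\ell_\infty^n$, and any one space containing them all with distortion below 3 has dimension $n^{1-o(1)}$ [Matoušek, 1996]. On random graphs, we find that a suitable norm halves the exponent, and that no symmetric norm lowers it at all.

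### 1.2 Our Contributions

**Theoretical Contributions.** For every $\varepsilon\in[0,1)$, we determine the optimal exponent for two classes of norms.

| Norm | Sufficient dimension | Necessary dimension |
|---|---|---|
| Symmetric, may depend on the graph | $n^{1-\varepsilon+o(1)}$, most pairs [Le et al., 2025] | $n^{1-\varepsilon-o(1)}$ (Theorem 4.3) |
| Arbitrary, fixed in advance | $O(n^{(1-\varepsilon)/2}\log^{21}n)$, all pairs (Theorem 4.1) | $n^{(1-\varepsilon)/2}/\log^6n$ (Theorem 4.2) |

Theorems 4.1 and 4.3 are the main results. Both lower bounds apply as soon as a constant fraction of the pairs is approximated, however the embedding is computed or learned.

**Methodological Contributions.** We turn neighborhood descriptions into vectors whose distances in a fixed norm are exact graph distances. The difficulty is that the unit ball must contain the edge vectors of *all* graphs, so edges from different graphs might combine into shortcuts. We rule this out by extending a distance potential from one graph to every other graph and realizing the extension as a linear functional.

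### 1.3 Related Works

Johnson, Lindenstrauss and Schechtman [1987] embed any $n$-point metric with distortion $\alpha$ in dimension $n^{O(1/\alpha)}$, using a norm that depends on the metric. Matoušek [1996] studies both that setting and the setting of a fixed norm. Naor [2017] proves that expanders need dimension $n^{c/\alpha}$ in any norm, without a sharp constant $c$. Altschuler and Tikhomirov [2025] treat random regular graphs at logarithmic and larger distortion. Le, Ruiz and Dhara [2026] extend their exponent $1-\varepsilon$ to inhomogeneous random graphs.

The closest work with a square-root bound concerns distance labels, whose decoder can be any function. Zhang, Yu and Goel [2019] show that exact labels for ER graphs have length $\sqrt n$ up to logarithms, each node storing a ball around itself. We also encode balls, but our decoder has to be the norm of a difference. At $\varepsilon=0$, the all-pairs version of Theorem 4.2 follows, up to logarithms, from their lower bound by rounding. Our proof of that theorem adapts the same counting idea, which goes back to Gavoille et al. [2004].

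We borrow dual certificates from compressed sensing [Candès and Tao, 2005]. The reduction of symmetric norms to top-$m$ norms at geometric scales follows Andoni et al. [2017]. Our spectral input is due to Stephan and Massoulié [2019], building on Bordenave, Lelarge and Massoulié [2015].

**Notation.** Graphs are simple and unweighted, with node set $[n]$, $n\ge2$. We write $N_k(u)$ and $\partial N_k(u)$ for the ball and sphere of radius $k$, and $I(u,v)$ for the set of nodes on shortest $u$–$v$ paths. The largest component is $\mathcal C_{(1)}$, and $L=\log n$.

A map $F$ into a normed space is *non-expanding* if $\|F(u)-F(v)\|\le d(u,v)$ for all connected pairs. It *$\varepsilon$-preserves* a pair if $\|F(u)-F(v)\|\ge(1-\varepsilon)d(u,v)$. A norm on $\mathbb R^D$ is *symmetric* if it is invariant under permutations and sign changes of coordinates. The top-$m$ norm $\|z\|_{(m)}$ is the sum of the $m$ largest $|z_i|$.

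In $\mathrm{ER}_n(\lambda/n)$, edges appear independently with probability $\lambda/n$. "W.h.p." means with probability tending to one. Implicit constants may depend on fixed parameters such as $\lambda$ and $\varepsilon$.

## 2 Neighborhood Views and View-Based Embeddings

A *view* is a pair $\omega=(x,E')$, where $x\in[n]$ and $E'$ is a set of edges on $[n]$. Its size is $|\omega|=1+|E'|$. For a graph $H$ and $k\ge1$, the view $\omega_k^H(x)$ consists of $x$ and all edges of $H$ with an endpoint within distance $k-1$ of $x$. We identify a node $x$ with the view $(x,\varnothing)$.

**Lemma 2.1 (Interpolating Codes).** *For $s\ge1$ and $\eta\in(0,1)$, there is a map $g$ from views to $\mathbb R^{D_0}$, with $D_0=O(\eta^{-2}sL^2)$, having the following property. For every set $S$ of views of total size at most $s$ and every $c\in[-1,1]^S$, some linear functional $z$ satisfies*
$$z(g(\omega))=c_\omega\quad(\omega\in S),\qquad |z(g(\omega))|\le\eta\quad(\omega\notin S).$$

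*Proof.* See Appendix A.1. ∎

We call $g$ an $(s,\eta)$-code. Given positive integers $R,s$ and $w\ge2$, put $\eta=1/(8R^2)$. Fix a $(2s,\eta)$-code $g$ and a $(w,\eta)$-code $g'$, independently of any graph.

> **Algorithm 1: View-Based Embedding**
>
> **Input:** A graph $H$ on $[n]$.
>
> **Local step:** Each node $x$ collects its views in $R$ rounds of message passing and forms
> $$F_H(x)=\Big(g(\omega_k^H(x))\otimes\big(1,g'(x)\big)\Big)_{k=1}^R\in\mathbb R^D.$$
>
> **Global step:** Output $\underline d(u,v)=\|F_H(u)-F_H(v)\|_\star$.

The dimension is
$$D=O(swR^9L^4).\tag{1}$$
To define the norm, let $\mathcal A$ be the set of vectors $F_H(x)-F_H(y)$, over **all** graphs $H$ on $[n]$ and all edges $xy$ of $H$. On the span of $\mathcal A$, set
$$\|z\|_\star=\min\Big\{\sum_{a\in\mathcal A}|t_a|\ :\ z=\sum_{a\in\mathcal A}t_aa\Big\},$$
and extend this to a norm on $\mathbb R^D$. The norm is determined before the input is seen. Every edge vector has norm at most one, so every $F_H$ is non-expanding.

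## 3 Distortion on Arbitrary Graphs

The accuracy of Algorithm 1 depends on the total size of the views around a node. Define
$$\operatorname{load}(u,r)=\max_{1\le k\le r+1}\ \sum_{x\in N_{r+1-k}(u)}|\omega_k(x)|,$$
which is nondecreasing in $r$.

**Theorem 3.1 (Distortion on Arbitrary Graphs).** *Let $u,v$ be connected nodes of any graph $G$ on $[n]$. Let $0\le r_1,r_2<R$ be integers with*
$$r_1+r_2\le d(u,v),\qquad \operatorname{load}(u,r_1)\le s,\qquad \operatorname{load}(v,r_2)\le s.$$
*If $r_1+r_2=d(u,v)$, assume also that $|I(u,v)|\le w$. Then $r_1+r_2\le\underline d(u,v)\le d(u,v)$.*

*Proof.* See Appendix A.2. ∎

For example, fix $\Delta\ge3$. If the maximum degree is at most $\Delta$, then $\operatorname{load}(u,t)=O((\Delta-1)^t)$. For each $t\ge1$, one space of dimension $O((\Delta-1)^tt^9L^4)$ therefore gives
$$\min\{d(u,v)-1,\,2t\}\le\underline d(u,v)\le d(u,v)$$
for all connected pairs in all such graphs. Distances up to $2t$ cost about as many dimensions as a tree has nodes within radius $t$.

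## 4 Optimal Dimensions on Sparse Erdős–Rényi Graphs

Throughout this section, $G\sim\mathrm{ER}_n(\lambda/n)$, and $\lambda>1$ and $\varepsilon\in[0,1)$ are fixed.

### 4.1 Main Results on Dimensions

**Theorem 4.1 (One Space for Almost All Random Graphs).** *There are parameters $R=O(\log n)$, $s$ and $w$, depending only on $n,\lambda,\varepsilon$, for which Algorithm 1 has dimension $O(n^{(1-\varepsilon)/2}\log^{21}n)$ and w.h.p. satisfies*
$$(1-\varepsilon)d(u,v)\le\underline d(u,v)\le d(u,v)\qquad\text{for all }u,v\in\mathcal C_{(1)}.$$
*For $\varepsilon=0$, the embedding of $\mathcal C_{(1)}$ is an isometry.*

**Theorem 4.2 (Optimality Among Fixed Norms).** *Let $X_n$ be a deterministic normed space of dimension at most $n^{(1-\varepsilon)/2}/\log^6n$. W.h.p., every non-expanding $F:\mathcal C_{(1)}\to X_n$ $\varepsilon$-preserves only $o(n^2)$ pairs.*

**Theorem 4.3 (Optimality of Landmarks Among Symmetric Norms).** *Fix $\varsigma>0$. W.h.p., the following holds simultaneously for all $D\le n^{1-\varepsilon-\varsigma}$ and all symmetric norms on $\mathbb R^D$. Every non-expanding $F:\mathcal C_{(1)}\to\mathbb R^D$ $\varepsilon$-preserves only $o(n^2)$ pairs.*

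### 4.2 Idea of Proofs and Supporting Results

To certify that $u$ and $v$ are far apart, we use a potential $h$ on $G$ with a peak at $u$ and a trough at $v$. On another graph $H$, we clip $h(x)$ at roughly the distance from $x$ to the nearest disagreement between $G$ and $H$. The clipped potential is Lipschitz on $H$, and its $k$-th layer depends only on views of radius $k$. For a peak of height $r$, that layer involves about $\lambda^{r-k}$ views, each of size about $\lambda^k$. Every layer thus costs about $\lambda^r$ dimensions in Lemma 2.1.

For an isometry, the interpolation errors must not affect the Lipschitz constant. The code $g'$ removes them along shortest paths, and we leave slack on all other edges. The next two lemmas supply the required bounds on loads and shortest paths.

**Lemma 4.4.** *There are constants $A,C$ such that, with $\tau(u)=\min\{j:|\partial N_j(u)|\ge AL\}$, the following hold w.h.p.*

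*(a) $|N_j(u)|\le CL\lambda^j$ for all $u,j$, and $\mathcal C_{(1)}$ has diameter at most $CL$.*

*(b) Every $u\in\mathcal C_{(1)}$ has $\tau(u)\le CL$. For $0\le i\le0.6\log_\lambda n$, it satisfies*
$$|\partial N_{\tau(u)+i}(u)|\ge L\lambda^i,\qquad |N_{\tau(u)+i}(u)|\le CL^2\lambda^i.$$

*(c) $d(u,v)\le\tau(u)+\tau(v)+\log_\lambda n+3$ for all $u,v\in\mathcal C_{(1)}$.*

*(d) All but $o(n)$ nodes of $\mathcal C_{(1)}$ have $\tau(u)\le2\log_\lambda L$.*

*Proof.* See Appendix A.3. ∎

Call the nodes satisfying (d) *typical*. Parts (b) and (a) give, respectively,
$$|\partial N_t(u)|\ge\lambda^t/L\quad\text{for typical }u\text{ and }2\log_\lambda L\le t\le0.6\log_\lambda n,\tag{2}$$
$$d(u,v)\ge\log_\lambda n-2\log_\lambda L\quad\text{for all but }o(n^2)\text{ pairs}.\tag{3}$$

**Lemma 4.5.** *W.h.p., $|I(u,v)|=O(L^3)$ for all $u,v\in\mathcal C_{(1)}$.*

*Proof.* See Appendix A.4. ∎

For Theorem 4.3 we need a Poincaré inequality with the correct leading constant. Losing a factor of two would give only the exponent $(1-\varepsilon)/2$.

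**Proposition 4.6.** *Let $U$ be a finite set and $\Gamma$ a symmetric probability measure on $U\times U$ with marginal $\pi>0$. Suppose that the kernel $P(x,y)=\Gamma(x,y)/\pi(x)$ has norm at most $\sigma$ on the mean-zero functions in $L_2(\pi)$. Let $\delta\in(0,1)$ and $q=(16\sigma/\delta)^2\le1/2$, and let $K\ge1$ be an integer with $q^K\le1/D$. Then, for all $F:U\to\mathbb R^D$ and $1\le m\le D$,*
$$\mathbb E_{\pi\otimes\pi}\|F(x)-F(y)\|_{(m)}\le\big((1+\delta)K+C_\delta\big)\,\mathbb E_\Gamma\|F(x)-F(y)\|_{(m)},$$
*where $C_\delta$ depends only on $\delta$.*

*Proof.* See Appendix A.5. ∎

The same measure $\Gamma$ serves every $m$, so majorization transfers the bound to all symmetric norms. Theorems 4.1–4.3 are proved in Appendices A.6–A.8.

## 5 Conclusion

On sparse ER graphs, the landmark exponent $1-\varepsilon$ is optimal for every non-expanding embedding into a symmetric norm. For general norms fixed in advance, the optimal exponent is $(1-\varepsilon)/2$. It is attained by a local embedding that remains a valid lower bound on every graph and is exact on the giant component when $\varepsilon=0$.

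**Limitations and Future Work.** The codes are nonexplicit, and $\|\cdot\|_\star$ is defined by a linear program of exponential size. We do not know whether an efficiently computable norm attains the same dimension. The logarithmic factors in Theorems 4.1 and 4.2 do not match. We have not treated upper estimates through common landmarks, which are not norms.

## Appendix A: Proofs

### A.1 Proof of Lemma 2.1

For each $i\ge0$ with $2^i\le\min\{s,n^2\}$, let $\Omega_i$ be the set of views with size in $[2^i,2^{i+1})$. Then $|\Omega_i|\le n^{2^{i+2}}$, and $S$ has at most $m=\lfloor s/2^i\rfloor$ elements in $\Omega_i$. We give each of these $O(L)$ classes its own coordinates and map all larger views to zero. It suffices to treat one class, with $S\subseteq\Omega_i$.

Put $\delta=\eta/3$. By the restricted isometry theorem [Foucart and Rauhut, 2013, Theorem 9.2], there is a matrix $B$ with columns indexed by $\Omega_i$ and $O(\delta^{-2}m\log(2|\Omega_i|))=O(\eta^{-2}sL)$ rows such that
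$$\big|\|B\xi\|_2^2-\|\xi\|_2^2\big|\le\delta\|\xi\|_2^2$$
for every $2m$-sparse $\xi$. (If $|\Omega_i|\le2m$, take the identity.) Polarization gives $|\langle B\xi,B\xi'\rangle|\le\delta\|\xi\|_2\|\xi'\|_2$ for disjointly supported $m$-sparse vectors.

Let $\xi\in\ker B$. Split it into blocks $\xi_0,\xi_1,\ldots$ of $m$ coordinates in order of decreasing magnitude, so that $\sum_{j\ge1}\|\xi_j\|_2\le\|\xi\|_1/\sqrt m$. Then
$$(1-\delta)\|\xi_0\|_2^2\le-\sum_{j\ge1}\langle B\xi_0,B\xi_j\rangle\le\delta\|\xi_0\|_2\|\xi\|_1/\sqrt m.$$
Hence $\|\xi_S\|_1\le\|\xi_0\|_1\le\frac{\delta}{1-\delta}\|\xi\|_1$, which implies $\|\xi_S\|_1\le\eta\|\xi_{S^c}\|_1$.

The compact convex set $\{y:y_S=c,\ \|y_{S^c}\|_\infty\le\eta\}$ therefore meets the row space of $B$. Otherwise, separation would give $\xi\in\ker B$ with $\langle c,\xi_S\rangle>\eta\|\xi_{S^c}\|_1$. The columns of $B$ form the required code. ∎

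### A.2 Proof of Theorem 3.1

We may assume $r=r_1+r_2\ge1$. We construct a linear functional $\psi$ with $|\psi|\le1$ on $\mathcal A$ and $\psi(F_G(u)-F_G(v))=r$. This implies $\underline d(u,v)\ge r$.

Let $I=I(u,v)$ if $r=d(u,v)$, and let $I=\{u,v\}$ otherwise. In both cases $|I|\le w$. Put $\gamma=1/(2R)$ and $\beta=1-\gamma$, so that
$$\beta(j+1)\ge j\qquad(0\le j\le 2R-1).\tag{4}$$

**Step 1: A potential on $G$.** Give length $1$ to the edges of $G$ with both ends in $I$, and length $\beta$ to the others. The resulting metric $d'$ satisfies $\beta d\le d'\le d$. Also $d'(u,v)\ge r$: a $u$–$v$ path with $r$ edges lies in $I$, and a longer one has length at least $r$ by (4). Define
$$h(x)=(r_1-d'(u,x))_+-(r_2-d'(v,x))_+.$$
The two terms have disjoint supports, and each is 1-Lipschitz for $d'$. If $h(x)>0>h(y)$, then
$$h(x)-h(y)=r-d'(u,x)-d'(v,y)\le d'(x,y).$$
Thus $h$ is 1-Lipschitz for $d'$, with $h(u)=r_1$, $h(v)=-r_2$ and $|h|\le R-1$.

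The function $h$ is integer-valued on $I$. Indeed, any $x\in I\setminus\{u,v\}$ satisfies
$$r\le d'(u,x)+d'(x,v)\le d(u,x)+d(x,v)=r,$$
so $d'(u,x)=d(u,x)$ and $d'(x,v)=d(x,v)$.

**Step 2: The functional.** For $1\le k\le R$, let
$$c_k(x)=\operatorname{sgn}(h(x))\big(\min\{|h(x)|,\beta k\}-\min\{|h(x)|,\beta(k-1)\}\big),$$
and let $S_k=\{x:c_k(x)\ne0\}$. The numbers $c_k(x)$ lie in $[-1,1]$, share one sign, and sum to $h(x)$.

If $x\in S_k$ and $h(x)>0$, then $r_1-\beta d(u,x)>\beta(k-1)$. By (4), this gives $d(u,x)\le r_1+1-k$. The analogous bound holds around $v$ when $h(x)<0$. Therefore the views $\omega_k^G(x)$, $x\in S_k$, have total size at most $2s$.

By Lemma 2.1, there is a functional $z_k$ taking the value $c_k(x)$ on $g(\omega_k^G(x))$ for $x\in S_k$, and having magnitude at most $\eta$ on the code of every other view. Likewise, subtracting an interpolant for $g'$ from $1$ gives a function $\chi_k(x)$, linear in $(1,g'(x))$, such that
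$$\chi_k=1\text{ on }I\cap S_k,\qquad \chi_k=0\text{ on }I\setminus S_k,\qquad |\chi_k-1|\le\eta\text{ off }I.$$
Tensoring and summing over $k$ gives one linear functional $\psi$ such that, for every graph $H$,
$$\Psi_H(x):=\psi(F_H(x))=\sum_{k=1}^R\chi_k(x)\,z_k\big(g(\omega_k^H(x))\big).$$

**Step 3: Its values on an arbitrary graph.** Fix $H$. Let $Z$ be the set of nodes whose neighbor sets differ in $G$ and $H$. Put $a(x)=\min\{R,d_G(x,Z)\}$, where $d_G(x,\varnothing)=\infty$. For $k\le R$,
$$\omega_k^H(x)=\omega_k^G(x)\iff a(x)\ge k.$$
To see this, note that if $a(x)\ge k$, the breadth-first searches from $x$ agree for $k$ steps. Conversely, a common view determines the ball of radius $k-1$ and all neighbors of its nodes, so this ball avoids $Z$.

Define the clipped potential
$$\Phi(x)=\sum_{k\le a(x)}c_k(x)=\operatorname{median}\{-\beta a(x),\,h(x),\,\beta a(x)\}.$$
The $k$-th term of $\Psi_H(x)$ differs from $c_k(x)\mathbf 1_{\{k\le a(x)\}}$ by at most $2\eta$. Hence
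$$|\Psi_H(x)-\Phi(x)|\le2R\eta=\gamma/2.\tag{5}$$
Call $x$ *exact* if $x\in I$ and $\Phi(x)=h(x)$. For such a node, $a(x)\ge k$ whenever $x\in S_k$, and $\chi_k(x)=0$ for all other $k$. So $\Psi_H(x)=h(x)$ at exact nodes.

**Step 4: Checking the edges.** Let $xy$ be an edge of $H$. We claim that $|\Psi_H(x)-\Psi_H(y)|\le1$. By (5), this holds whenever $|\Phi(x)-\Phi(y)|\le\beta$.

If $xy$ is not an edge of $G$, then $x,y\in Z$ and $\Phi(x)=\Phi(y)=0$. Otherwise $|a(x)-a(y)|\le1$, and there are three cases.

- *One endpoint lies outside $I$.* Then $|h(x)-h(y)|\le\beta$. All three arguments of the median change by at most $\beta$, and so does $\Phi$.
- *Both endpoints are exact.* Then $|\Psi_H(x)-\Psi_H(y)|=|h(x)-h(y)|\le1$.
- *Both lie in $I$ and one, say $x$, is not exact.* By symmetry of signs, assume $h(x)>0$, so that $\Phi(x)=\beta a(x)<h(x)$. Since $h(x)$ is an integer, (4) gives $a(x)\le h(x)$, and hence $\Phi(x)\le h(x)-\gamma$. Also $h(y)\ge h(x)-1\ge0$, so $\Phi(y)=\min\{h(y),\beta a(y)\}$. Both entries of this minimum are at least $\Phi(x)-\beta$, and the second is at most $\Phi(x)+\beta$.

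This proves $|\psi|\le1$ on $\mathcal A$. When $H=G$, we have $a\equiv R$, so $u$ and $v$ are exact and $\Psi_G(u)-\Psi_G(v)=r$. ∎

### A.3 Proof of Lemma 4.4

Let $\zeta>0$ be the survival probability of a Poisson$(\lambda)$ branching process. We use the standard facts that, w.h.p., $|\mathcal C_{(1)}|=(\zeta+o(1))n$, all other components have $O(L)$ nodes [van der Hofstad, 2017], and $\mathcal C_{(1)}$ has diameter $O(L)$ [Riordan and Wormald, 2010].

Chernoff's bound and the inequality $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$ show that every binomial variable $B$ satisfies
$$\mathbb P\big(|\sqrt B-\sqrt{\mathbb EB}|>3\sqrt L\big)\le2n^{-9}.\tag{6}$$

Write $b_j=|\partial N_j(u)|$. Given the exploration to depth $j$, the variable $b_{j+1}$ is binomial with parameters $n-|N_j(u)|$ and $1-(1-\lambda/n)^{b_j}$. Its mean is at most $\lambda b_j$, and equals $\lambda b_j(1-O(n^{-1/3}))$ if $|N_j(u)|\le n^{2/3}$. By (6), w.h.p. for all $u,j$,
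$$\sqrt{b_{j+1}}\le\sqrt{\lambda b_j}+4\sqrt L,$$
and also $\sqrt{b_{j+1}}\ge\sqrt{\lambda b_j}-4\sqrt L$ whenever $|N_j(u)|\le n^{2/3}$. With $C_1=4/(\sqrt\lambda-1)$, iteration gives
$$\sqrt{b_j}-C_1\sqrt L\le\lambda^{-i/2}\sqrt{b_{j+i}}\le\sqrt{b_j}+C_1\sqrt L,\tag{7}$$
where the first inequality is asserted when $|N_{j+i}(u)|\le n^{2/3}$.

**(a)** Take $j=0$ in the upper bound of (7) and sum.

**(b)** Set $A=(C_1+2)^2$. The size and diameter of the giant force $\tau(u)=O(L)$ for each of its nodes. For any node with $\tau(u)=O(L)$, we have $b_{\tau(u)}=O(L)$ and $|N_{\tau(u)}(u)|=O(L^2)$. Now (7) gives $|N_{\tau(u)+i}(u)|=O(L^2\lambda^i)$. This is below $n^{2/3}$ in the stated range, so the lower bound in (7) applies too.

**(c)** Fix $u,v,j,j'$ and explore the balls $N_j(u)$ and $N_{j'}(v)$. If they are disjoint, all pairs between their boundary spheres are unexposed. If the product of the sphere sizes is at least $nL^2$, no edge joins them with probability at most $e^{-L^2}$. Take a union bound over $u,v,j,j'$, and apply (b) with $i=\lceil\frac12\log_\lambda n\rceil$.

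**(d)** Let $j=\lfloor2\log_\lambda L\rfloor$. The exploration from a fixed node to depth $j$ has polylogarithmic expected size, so it couples with the branching process with error $o(1)$. On survival, the generation sizes divided by $\lambda^j$ converge to a positive limit. Since $\lambda^j/L\to\infty$, we get $\mathbb P(\tau(u)\le j)\ge\zeta-o(1)$.

By the proof of (b), w.h.p. every node with $\tau(u)\le j$ has a component larger than $\sqrt n$, and so lies in the giant. Thus $\mathbb P(u\in\mathcal C_{(1)},\ \tau(u)>j)=o(1)$. Markov's inequality completes the proof. ∎

### A.4 Proof of Lemma 4.5

Fix $u,v,j$. Explore $N_j(u)$, and then expose all pairs inside $U=[n]\setminus N_j(u)$. Suppose $v\in U$, and let $\Sigma_i$ be the sphere of radius $i$ around $v$ in $G[U]$.

Mark the nodes of $U$ that have a neighbor in $\partial N_j(u)$. Given the exposed information, the marks are independent with a common probability $p$. By (6), w.h.p. the number $M_i$ of marks in $\Sigma_i$ satisfies
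$$\big|\sqrt{M_i}-\sqrt{p|\Sigma_i|}\big|\le3\sqrt L\qquad\text{for all }u,v,j,i.$$

Now let $u,v\in\mathcal C_{(1)}$, $0\le j<d(u,v)$ and $i=d(u,v)-j-1$. Every node of $I(u,v)$ at distance $j+1$ from $u$ is a marked node of $\Sigma_i$. If $i=0$, there is only one.

If $i\ge1$, then $M_{i-1}=0$, since a mark there would give a shorter $u$–$v$ path. Hence $p|\Sigma_{i-1}|\le9L$. Degrees are $O(L)$ by Lemma 4.4(a), so $p|\Sigma_i|=O(L^2)$ and $M_i=O(L^2)$. Sum over the $O(L)$ values of $j$. ∎

### A.5 Proof of Proposition 4.6

Applying the spectral assumption to indicator functions gives
$$\Gamma(A\times B)\le\pi(A)\pi(B)+\sigma\sqrt{\pi(A)\pi(B)}\tag{8}$$
and $\Gamma(A\times A^c)\ge(1-\sigma)\pi(A)\pi(A^c)$. Integrating the latter over level sets gives, for real $f$,
$$\mathbb E_\pi|f-\mathbb E_\pi f|\le2\,\mathbb E_\Gamma|f(x)-f(y)|.\tag{9}$$
The product kernel $P\otimes P$ satisfies the same spectral assumption, and so also satisfies (9).

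Write $\phi(x,y)=\|F(x)-F(y)\|_{(m)}$ and $\theta=\mathbb E_\Gamma\phi$. If $\theta=0$, then $F$ is constant. Otherwise put $c=\delta/8$ and $b=(1+\delta)\theta/m$.

**Step 1: Restricting to short pairs.** Let $\Gamma'$ be the restriction of $\Gamma$ to $\{\phi\le(1+\delta)\theta\}$. Its mass is at least $4c$ by Markov's inequality. Starting from $W=U$, repeatedly delete a point $x$ with $\Gamma'(\{x\}\times W)<c\pi(x)$. Each deletion removes mass at most $2c\pi(x)$ from $W\times W$. The final set therefore satisfies
$$\pi(W)\ge2c,\qquad \Gamma'(\{x\}\times W)\ge c\pi(x)\quad(x\in W).\tag{10}$$
For each coordinate $i$, let
$$\alpha_i=\mathbb E_\Gamma|F_i(x)-F_i(y)|,\qquad \beta_i=\int\big(|F_i(x)-F_i(y)|-b\big)_+\,d\Gamma'.$$
Convexity gives $\|\alpha\|_{(m)}\le\theta$. On the support of $\Gamma'$, fewer than $m$ coordinate differences exceed $b$, so $\sum_i\beta_i\le\theta$.

**Step 2: The tail of one coordinate.** Define
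$$Y_i(x)=\mathbf 1_W(x)\big(|F_i(x)-\mathbb E_\pi F_i|-8\alpha_i/c\big)_+.$$
For $t\ge0$, let $A_t=\{Y_i>t\}$ and $p(t)=\pi(A_t)$. By (9) and Markov's inequality, $p(t)\le c/4$. Put $e(t)=\Gamma'(A_{t+b}\times(W\setminus A_t))$. On $W$, differences of $Y_i$ are bounded by those of $F_i$, so $\int_0^\infty e(t)\,dt\le\beta_i$.

By (10), (8) and the arithmetic–geometric mean inequality,
$$c\,p(t+b)\le\Gamma(A_{t+b}\times A_t)+e(t)\le\frac c2\,p(t+b)+\frac{\sigma^2}{c}\,p(t)+e(t).$$
Thus $p(t+b)\le\rho\,p(t)+2e(t)/c$, where $\rho=2\sigma^2/c^2=q/2$. Iterating and integrating yields
$$\int_0^\infty\big(p(t)-\rho^{\lfloor t/b\rfloor}\big)_+dt\le4\beta_i/c.$$
Let $J$ be a nonnegative integer variable with $\mathbb P(J\ge j)=\rho^j$. Under the quantile coupling, the last integral equals $\mathbb E(Y_i-b(J+1))_+$.

**Step 3: Adding two tails.** For an independent copy $J'$, we have $\mathbb P(J+J'=j)\le(j+1)\rho^j\le q^j$. Consequently $\mathbb E(J+J'-K)_+\le2q^K\le2/D$. Set
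$$\Xi(x,y)=\sum_{i=1}^D\big(Y_i(x)+Y_i(y)-(K+2)b\big)_+.$$
Using two independent copies of the coupling for each $i$, we obtain
$$\mathbb E_{\pi\otimes\pi}\Xi\le8\theta/c+2b\le(8/c+4)\theta.$$
For $x,y\in W$, we have $|F_i(x)-F_i(y)|\le16\alpha_i/c+Y_i(x)+Y_i(y)$. Hence
$$\phi(x,y)\le16\theta/c+(K+2)(1+\delta)\theta+\Xi(x,y).$$
By (10), the conditional mean of $\phi$ on $W\times W$ is at most $((1+\delta)K+O_\delta(1))\theta$.

Finally, (9) for $P\otimes P$ and the triangle inequality give $\mathbb E_{\pi\otimes\pi}|\phi-\mathbb E_{\pi\otimes\pi}\phi|\le4\theta$. So the overall mean of $\phi$ differs from its conditional mean by at most $4\theta/\pi(W)^2\le\theta/c^2$. ∎

### A.6 Proof of Theorem 4.1

Assume the conclusions of Lemmas 4.4 and 4.5. Let
$$t=\Big\lceil\frac{1-\varepsilon}2\log_\lambda n\Big\rceil+2,\qquad r(u)=\tau(u)+t.$$
To bound $\operatorname{load}(u,r(u))$, fix $1\le k\le r(u)+1$ and put $j=r(u)+1-k$. Since degrees are $O(L)$, we have $|\omega_k(x)|=O(L|N_{k-1}(x)|)$.

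- If $j\ge\tau(u)$, then $N_j(u)$ has $O(L^2\lambda^{j-\tau(u)})$ nodes, each with a view of size $O(L^2\lambda^{k-1})$. The total is $O(L^4\lambda^t)$.
- If $j<\tau(u)$, then $N_j(u)$ has $O(L^2)$ nodes. Each such node $x$ has $N_{k-1}(x)\subseteq N_{r(u)}(u)$, so its view has size $O(L^3\lambda^t)$. The total is $O(L^5\lambda^t)$.

We can therefore choose deterministic $R=O(L)$, $s=O(L^5\lambda^t)$ and $w=O(L^3)$ that exceed all the radii $r(u)$, the corresponding loads, and the sizes $|I(u,v)|$, respectively. By (1), $D=O(n^{(1-\varepsilon)/2}L^{21})$.

For $u,v\in\mathcal C_{(1)}$, Lemma 4.4(c) gives $r(u)+r(v)\ge(1-\varepsilon)d(u,v)$. Apply Theorem 3.1 with $r_1\le r(u)$ and $r_2\le r(v)$ chosen so that $r_1+r_2=\min\{d(u,v),r(u)+r(v)\}$. ∎

### A.7 Proof of Theorem 4.2

Fix $\delta>0$, write $D=\dim X_n$, and set
$$t=\Big\lfloor\frac{1-\varepsilon}2\log_\lambda n-\log_\lambda L\Big\rfloor-3,\qquad m=\Big\lfloor\frac n{\lambda^tL^2}\Big\rfloor,\qquad b=\frac{\lambda^t}{2L}.$$
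Draw independent uniform nodes $x_1,\ldots,x_m$ and expose all pairs meeting $\bigcup_iN_{t-1}(x_i)$. This determines the disjoint sets
$$U_i=\partial N_t(x_i)\setminus\bigcup_{j\ne i}N_t(x_j),$$
while all pairs between these sets remain unexposed. Call $i$ *rich* if $|U_i|\ge b$.

With $C$ from Lemma 4.4, fix a 1-net $\mathcal N$ of the ball of radius $CL$ in $X_n$, with $|\mathcal N|\le(1+2CL)^D$. For $z\in(\mathcal N\cup\{*\})^m$, let $\mathcal P(z)$ consist of the pairs $\{i,j\}$ of rich indices with $z_i,z_j\ne*$ and $\|z_i-z_j\|>2t+3$.

Let $\mathcal B$ be the event that, for some $z$, we have $|\mathcal P(z)|\ge\frac\delta4\binom m2$ and no edge joins $U_i$ to $U_j$ for any $\{i,j\}\in\mathcal P(z)$. A union bound gives
$$\mathbb P(\mathcal B)\le\exp\Big(O(mD\log L)-\frac\delta4\binom m2\frac{b^2}n\Big)=o(1),$$
because $mb^2/n=\Theta(n^{(1-\varepsilon)/2}/L^5)$.

Now fix a graph that satisfies Lemma 4.4 and admits a non-expanding $F$ that $\varepsilon$-preserves at least $\delta n^2$ pairs. Choose $F$ before drawing the $x_i$. By (3), at least $(\delta-o(1))n^2$ pairs of typical nodes have image distance greater than $2t+5$.

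Given $x_i$, each node of $\partial N_t(x_i)$ belongs to another sampled ball with probability at most $mCL\lambda^t/n\le C/L$. By (2) and Markov's inequality, $i$ is rich with probability $1-O(1/L)$ whenever $x_i$ is typical.

Consider the fraction of pairs $\{i,j\}$ such that both indices are rich, $x_i,x_j\in\mathcal C_{(1)}$, and $\|F(x_i)-F(x_j)\|>2t+5$. Its expectation is at least $\delta/2$, so it is at least $\delta/4$ with probability at least $\delta/4$.

When this happens, translate $F$ into the ball of radius $CL$ and round each $F(x_i)$ to $z_i\in\mathcal N$. Use $z_i=*$ outside the giant. All the pairs just counted belong to $\mathcal P(z)$. Moreover, every pair in $\mathcal P(z)$ has $d(x_i,x_j)>2t+1$, so no edge joins $U_i$ to $U_j$. Thus $\mathcal B$ occurs.

The probability that such an $F$ exists is therefore at most $o(1)+4\mathbb P(\mathcal B)/\delta=o(1)$. Since $\delta$ was arbitrary, the theorem follows. ∎

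### A.8 Proof of Theorem 4.3

We may assume $\beta=1-\varepsilon-\varsigma\ge0$. Choose $\delta\in(0,1)$ with $(1+\delta)^2\beta<1-\varepsilon$. Let $\kappa\in(0,1/12)$ be a small constant, chosen at the end, and put $\ell=\lfloor\kappa\log_\lambda n\rfloor$.

We use two known results.

- Let $M_{xy}$ count the self-avoiding paths of length $\ell$ from $x$ to $y$ in $G$. W.h.p., the largest eigenvalue of $M$ is $\mu=\Theta(\lambda^\ell)$, and all others have magnitude at most $L^{O(1)}\lambda^{\ell/2}$ [Stephan and Massoulié, 2019, Theorem 7, with one block].
- If $\|y\|_{(m)}\le\|y'\|_{(m)}$ for all $m$, then $\|y\|\le\|y'\|$ for every symmetric norm. This is Ky Fan dominance; see Andoni et al. [2017, Lemma 2.6].

Fix a graph satisfying the first statement and Lemma 4.4. The rest of the argument is deterministic.

**Step 1: The measure $\Gamma$.** All eigenvalues of $M$ other than $\mu$ have magnitude at most $\sigma\mu$, where $\sigma=n^{-\kappa/2+o(1)}$. Let $\varphi\ge0$ be the unit leading eigenvector. Its support $U$ lies in one component, since $\mu$ is simple. Also $M_{xy}=0$ for $x\notin U$ and $y\in U$, since $(M\varphi)_x=0$. On $U$, define
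$$\pi(x)=\varphi(x)^2,\qquad \Gamma(x,y)=\varphi(x)M_{xy}\varphi(y)/\mu.$$
The kernel $P$ is similar to $M|_U/\mu$, so it satisfies the spectral assumption of Proposition 4.6. The measure $\Gamma$ is supported on pairs at distance at most $\ell$.

Write $M=\mu\varphi\varphi^\top+Q$. Since $\|Q\mathbf 1\|_2^2\le\sigma^2\mu^2n$, all but $\sigma n$ nodes have $|(Q\mathbf 1)_x|\le\sqrt\sigma\,\mu$. If such a node is typical, then (2) gives
$$\lambda^\ell/L\le(M\mathbf 1)_x\le\mu\sqrt n\,\varphi(x)+\sqrt\sigma\,\mu.$$
Therefore $U\subseteq\mathcal C_{(1)}$, and
$$\pi(x)=\Omega\big(1/(nL^2)\big)\quad\text{for all but }o(n)\text{ nodes of }\mathcal C_{(1)}.\tag{11}$$

**Step 2: The mean sorted difference.** Fix a symmetric norm on $\mathbb R^D$, with $D\le n^\beta$, and a non-expanding $F$. Let $K=\lfloor\beta/\kappa\rfloor+1$ and $K'=(1+\delta)K+C_\delta$. Proposition 4.6 applies for large $n$, because $q=n^{-\kappa+o(1)}$ and $\kappa K>\beta$.

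Let $z(x,y)$ list the absolute coordinates of $F(x)-F(y)$ in decreasing order, and put $\bar z=\mathbb E_{\pi\otimes\pi}z$. Top-$m$ norms are additive on nonnegative decreasing vectors. The proposition therefore says that $\|\bar z\|_{(m)}\le K'\|\mathbb E_\Gamma z\|_{(m)}$ for every $m$. By Ky Fan dominance and convexity,
$$\|\bar z\|\le K'\|\mathbb E_\Gamma z\|\le K'\ell.\tag{12}$$

**Step 3: Passing to most pairs.** Let $e_m$ be the indicator of the first $m$ coordinates, scaled to have norm one, and let $c_m=\|e_m\|_{(m)}$. Any vector $y$ dominates $(\|y\|_{(m)}/c_m)e_m$ in every top norm, so $\|y\|_{(m)}\le c_m\|y\|$. In particular, $\phi_m(x,y)=\|F(x)-F(y)\|_{(m)}$ is at most $CLc_m$. Its mean under $\pi\otimes\pi$ is $\|\bar z\|_{(m)}$. Hence
$$\xi_m=\frac{\big|(P\otimes P)\phi_m-\|\bar z\|_{(m)}\big|}{c_m}\qquad\text{satisfies}\qquad\mathbb E_{\pi\otimes\pi}\xi_m\le\sigma CL.$$

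Let $\mathcal M=\{\min(D,\lfloor(1+\delta)^j\rfloor):j\ge0\}$, a set of size $O(L)$. By Markov's inequality, $\sum_{m\in\mathcal M}\xi_m>1$ on a set of $\pi\otimes\pi$-measure $O(\sigma L^2)$. Since $\sigma L^6\to0$, (11) shows that all but $o(n^2)$ pairs in the giant lie in $U\times U$ and satisfy $\sum_{m\in\mathcal M}\xi_m(u,v)\le1$.

For such a pair, set
$$y=PF(u)-PF(v),\qquad y'=\bar z+\sum_{m\in\mathcal M}\xi_m(u,v)\,e_m.$$
For $m\in\mathcal M$, convexity gives $\|y\|_{(m)}\le(P\otimes P)\phi_m(u,v)\le\|y'\|_{(m)}$. For any $m\le D$, there is $m'\in\mathcal M$ with $m\le m'\le(1+\delta)m$, and then
$$\|y\|_{(m)}\le\|y'\|_{(m')}\le(1+\delta)\|y'\|_{(m)}.$$
Ky Fan dominance and (12) yield $\|y\|\le(1+\delta)(K'\ell+1)$. Since $\|F(x)-PF(x)\|\le\ell$ on $U$,
$$\|F(u)-F(v)\|\le2\ell+(1+\delta)(K'\ell+1)\le\big((1+\delta)^2\beta+C'_\delta\kappa\big)\log_\lambda n+2,$$
where $C'_\delta$ depends only on $\delta$.

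Choose $\kappa$ so that the coefficient of $\log_\lambda n$ is less than $1-\varepsilon$. By (3), only $o(n^2)$ pairs are then $\varepsilon$-preserved. All the estimates are uniform in $D$, the norm and $F$. ∎
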